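# How Small Can the Randomization Be? Antithetic Cross-Validation with Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Antithetic cross-validation splits a sufficient statistic into train and test folds by adding and subtracting Gaussian noise. For smooth prediction functions its variance stays bounded as the noise level $\alpha$ tends to zero, which favors a very small $\alpha$. With binary or count data, however, the folds are only uncorrelated, and a small $\alpha$ lets the train fold reveal the test fold.

We determine how small $\alpha$ can be. Let $\ell$ be the largest squared change that one observation can make to the standardized statistic. In a balanced logistic regression with $n$ observations and $p$ covariates, $\ell$ is of order $p/n$. As $\ell\to0$, the bias caused by dependence between the folds is negligible, uniformly over designs and prediction functions, if and only if $4\pi^2\alpha/\ell-\log(1/\ell)\to\infty$. We also find the exact first-order asymptotics of the worst-case bias, uniformly in the dimension. The main tool is a central limit theorem for the Fisher information matrix of a Gaussian-smoothed sum of bounded random vectors. It holds in operator norm and has sharp leading constants.

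## 1 Introduction

Cross-validation estimates prediction error by fitting on one part of the data and testing on another. Liu, Panigrahi and Soloff (2026) construct the two parts without splitting the sample. They perturb a sufficient statistic with Gaussian vectors that sum to zero across the folds. A parameter $\alpha$ sets the amount of noise in the train fold, and the zero-sum constraint prevents the variance from growing as $\alpha\to0$. They propose this one scheme for all approximately normal statistics, including that of logistic regression.

A small $\alpha$ and a statistic that is only approximately normal work against each other. If the statistic is discrete and the noise is small enough, the train fold can be decoded, and the test fold is then known. Asymptotic normality does not say when this starts, because it ignores the fine structure of the distribution.

This paper asks how much noise is needed to keep the test fold hidden from every prediction function. The answer depends on one number, computed from the design and the covariance of the statistic, and not otherwise on the dimension.

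## 2 Framework, contributions, and related work

### 2.1 Overview of the framework

Let $Y_1,\dots,Y_n$ be independent responses with fixed covariates $x_i\in\mathbb R^p$. The statistic $S=\sum_i x_iY_i$ has mean $\mu$ and a known, invertible covariance matrix $H$. The loss is a negative log-likelihood $\mathcal L(\theta,S)=A(\theta)-\theta^\top S$, whose mean on fresh data is $\operatorname{Err}(\theta)=\mathcal L(\theta,\mu)$. A measurable prediction function $g$ has prediction error $\mathrm{PE}(g)=\mathbb E\operatorname{Err}(g(S))$.

Let $\omega^{(1)},\dots,\omega^{(K)}$ be $\mathcal N(0,I_p)$ vectors that sum to zero and are independent of the data. The antithetic estimator is
$$
\mathrm{CV}_\alpha(g)=\frac1K\sum_{k=1}^K\mathcal L\big(g(S^{(k)}_{\rm train}),S^{(k)}_{\rm test}\big),
$$
where
$$
S^{(k)}_{\rm train}=S+\sqrt\alpha\,H^{1/2}\omega^{(k)},\qquad S^{(k)}_{\rm test}=S-\alpha^{-1/2}H^{1/2}\omega^{(k)}.
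$$
We define its *leakage* as
$$
\operatorname{Leak}_\alpha(g)=\mathbb E\Big[\mathrm{CV}_\alpha(g)-\frac1K\sum_{k=1}^K\operatorname{Err}\big(g(S^{(k)}_{\rm train})\big)\Big].
$$
The bias of $\mathrm{CV}_\alpha(g)$ is the leakage plus $\mathbb E\operatorname{Err}(g(S^{(1)}_{\rm train}))-\mathrm{PE}(g)$. The latter is the familiar cost of training on noisier data, and it vanishes as $\alpha\to0$ for bounded continuous $g$. Our subject is the leakage, which is zero for normal data.

We work in standardized coordinates:
$$
T=H^{-1/2}(S-\mu),\qquad G=\sqrt\alpha\,\omega^{(1)},\qquad U=T+G,\qquad V=T-G/\alpha .
$$
With $h(u)=H^{1/2}g(\mu+H^{1/2}u)$, the definition becomes
$$
\operatorname{Leak}_\alpha(g)=-\mathbb E[h(U)^\top V].\tag{1}
$$

**Assumption 1.** $T=\sum_{i=1}^n\xi_i$, where the $\xi_i$ are independent and centered and $\operatorname{Cov}(T)=I_p$. The support of each $\xi_i$ has diameter at most $\sqrt\ell$, where $0<\ell\le1$.

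For responses in $[0,1]$, we may take
$$
\ell=\max_i x_i^\top H^{-1}x_i\tag{2}
$$
whenever this is at most one. It is of order $p/n$ if the leverages are comparable and the response variances are bounded away from zero. Poisson responses are covered in Remark 1. Throughout, $L=\alpha/\ell$, and $C$ denotes absolute constants.

### 2.2 Highlights of the results

Call $g$ *normalized* if $\mathbb E\|h(U)-\mathbb Eh(U)\|^2\le p$. In classical asymptotics this is the scale of the maximum likelihood estimator, whose training error is optimistic by about $p$. We therefore regard leakage as negligible when it is $o(p)$.

1. **A sharp threshold for $\alpha$.** Put
$$
\alpha_*=\frac{\ell\log(1/\ell)}{4\pi^2}.
$$
If $\ell\to0$ and $\alpha=\alpha_*+\lambda\ell/(4\pi^2)$, the worst-case leakage over designs and normalized prediction functions is $(\sqrt8\,\pi e^{-\lambda/2}+o(1))\,p$.

2. **No further cost from the dimension.** Logistic regression on a single categorical covariate is asymptotically least favorable for every $p$. For balanced designs, any fixed $\alpha$ gives negligible leakage as soon as $p=o(n)$.

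3. **Smoothness removes only the logarithm.** For Lipschitz prediction functions, the necessary and sufficient condition is $\alpha/\ell\to\infty$. The variance benefit of antithetic randomization persists at noise levels of order $\alpha_*$.

### 2.3 Related work and contributions

For normal data, the absence of leakage underlies the coupled bootstrap of Oliveira, Lei and Tibshirani (2024). Chattopadhyay, Liu and Panigrahi (2026) optimize the joint law of the randomization in that setting. The non-normal bias theorem of Liu et al. (2026) sends $\alpha\to0$ before $n\to\infty$, along a fixed sequence of weakly differentiable functions. It assumes that the statistic has a density, so it does not cover binary responses.

Rasines and Young (2023) justify Gaussian randomization of non-normal data asymptotically, for structured selection events. Exact splitting is available for Poisson counts (Neufeld et al., 2024), but not for a Bernoulli observation (Dharamshi et al., 2025).

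We will see that worst-case leakage is a relative Fisher information. Central limit theorems for this quantity typically assume a Poincaré inequality or finite Fisher information, which excludes discrete summands. See Johnson and Barron (2004), Bobkov, Chistyakov and Götze (2014), Courtade, Fathi and Pananjady (2019), and the recent high-dimensional bounds of Deng, Wang and Xu (2026) and arXiv:2612.22618.

The closest bound that allows discrete summands is Proposition 3 of Bonis (2020). It controls the Fisher information after Gaussian smoothing by a Hermite series, which for sums is obtained by resampling one summand. In Example 1 below, the fourth-order term of that series is already of order $p\ell^2/\alpha^3$. The bound therefore gives negligible leakage only when $\alpha\gg\ell^{2/3}$. We reach the exact threshold $\alpha_*$, and we bound the operator norm rather than the trace. Like Bonis, we resample summands and add terms whose conditional mean given $U$ is zero. The new step replaces his Taylor series by an exact difference equation with a periodic remainder.

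The obstruction posed by a lattice is well known. It appears in the smoothing parameter of Micciancio and Regev (2007) and in the fixed-dimensional entropic limit theorems of Bobkov and Marsiglietti (2020). Our upper bound shows that, to first order, no bounded independent summands in any dimension behave worse than a one-dimensional lattice sum.

The rest of the paper is organized as follows.

1. Section 3 connects leakage with Fisher information and proves the lower bound.
2. Section 4 gives the matching upper bound and then treats mean squared error.
3. Section 5 lists open questions. The appendices contain the remaining proofs.

## 3 Leakage between the train and test folds

### 3.1 Connection with Fisher information

Let $q_\alpha$ be the density of $U$, and let $I(U)$ be the covariance matrix of $\nabla\log q_\alpha(U)$. Define
$$
m_\alpha(u)=\mathbb E[V\mid U=u],\qquad M_\alpha=\mathbb E[m_\alpha(U)m_\alpha(U)^\top].
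$$

**Proposition 3.1 (Worst-case leakage).** We have
$$
\sup_{g\text{ normalized}}|\operatorname{Leak}_\alpha(g)|=\sqrt{p\operatorname{tr}M_\alpha},\qquad M_\alpha=(1+\alpha)^2I(U)-(1+\alpha)I_p .
$$

*Proof.* Since $\mathbb EV=0$, (1) equals $-\mathbb E[(h(U)-\mathbb Eh(U))^\top m_\alpha(U)]$. The Cauchy–Schwarz inequality gives the first claim, with equality when $h$ is proportional to $m_\alpha$.

Next, $V=U-(1+1/\alpha)G$ and $\mathbb E[G\mid U]=-\alpha\nabla\log q_\alpha(U)$. Hence
$$
m_\alpha(u)=u+(1+\alpha)\nabla\log q_\alpha(u).\tag{3}
$$
The second claim follows from $\mathbb E[U\nabla\log q_\alpha(U)^\top]=-I_p$. ∎

Let $\Lambda_p(\alpha,\ell)$ be the supremum of $p^{-1}\operatorname{tr}M_\alpha$ over all $n$ and all $T$ satisfying Assumption 1. The worst-case leakage is then $p\sqrt{\Lambda_p(\alpha,\ell)}$.

### 3.2 Lattice-valued statistics

Write $\varphi_s$ for the $\mathcal N(0,s)$ density. The wrapped normal density is
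$$
\Theta_s(z)=\sum_{j\in\mathbb Z}\varphi_s(z+j)=1+2\sum_{k\ge1}e^{-2\pi^2k^2s}\cos(2\pi kz).\tag{4}
$$
Its negative score and its Fisher information are
$$
\rho_s=-\Theta_s'/\Theta_s,\qquad \mathcal J(s)=\int_0^1\rho_s^2\,\Theta_s .
$$
By Lemma B.1, $\mathcal J(s)\ge8\pi^2e^{-4\pi^2s}$, and the ratio of the two sides decreases to one as $s\to\infty$.

**Proposition 3.2 (Lower bound).** Let $b$ be a unit vector. Suppose that $b^\top T$ takes values in a translate of $\sqrt{\ell_b}\,\mathbb Z$ and has third and fourth cumulants $\kappa_3,\kappa_4$. Then
$$
b^\top M_\alpha b\ \ge\ \frac{\mathcal J(\alpha/\ell_b)}{\ell_b}+\frac{\kappa_3^2}{2(1+\alpha)^2+\kappa_4}.
$$

*Proof.* Put $s=\alpha/\ell_b$ and $Z=b^\top G/\sqrt{\ell_b}\sim\mathcal N(0,s)$. Consider
$$
f_1=-\ell_b^{-1/2}\rho_s(Z),\qquad f_2=(b^\top U)^2-1-\alpha .
$$
Because $\rho_s$ is periodic, $f_1$ is a function of $U$. Because $\rho_s$ is odd and $\mathbb ET=0$, we have $\mathbb E[f_1f_2]=0$.

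Periodizing gives $\mathbb E[Z\rho_s(Z)]=-s\int_0^1\rho_s\Theta_s'=s\mathcal J(s)$. Therefore $\mathbb E[f_1\,b^\top V]=\mathbb Ef_1^2=\mathcal J(s)/\ell_b$. Direct expansion gives $\mathbb E[f_2\,b^\top V]=\kappa_3$ and $\mathbb Ef_2^2=2(1+\alpha)^2+\kappa_4$. Apply Bessel's inequality to $b^\top m_\alpha(U)$. ∎

The proposition applies to every logistic regression with an intercept, with $\ell_b=1/\sum_i\operatorname{Var}(Y_i)$. In the next example it applies to all coordinates at once.

**Example 1 (One categorical covariate).** Take $p$ levels with $N$ Bernoulli$(\beta)$ responses at each level, where $N\beta(1-\beta)=1/\ell$. The coordinates of $T$ are independent and identically distributed, with $\ell_b=\ell$, $\kappa_3=(1-2\beta)\sqrt\ell$ and $\kappa_4\le\ell$. Letting $N\to\infty$ and $\beta\to0$ gives
$$
\Lambda_p(\alpha,\ell)\ \ge\ \frac{\mathcal J(L)}{\ell}+\frac{\ell}{2(1+\alpha)^2+\ell}.\tag{5}
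$$
The effect is visible at ordinary sample sizes. With 100 fair trials per level, $\ell=0.04$. Some normalized prediction function then has leakage above $0.31p$ at $\alpha=0.01$, and some has leakage above $3.7p$ at $\alpha=0.005$.

## 4 Mean squared error analysis

### 4.1 Bias

Our main result shows that both terms of (5) are sharp.

**Theorem 4.1 (Upper bound).** Under Assumption 1, if $L=\alpha/\ell\ge1/(4\pi^2)$, then
$$
\|M_\alpha\|_{\rm op}\ \le\ \frac{\mathcal J(L)}{\ell}+\frac\ell2+C\Big(\ell^2+\frac{\ell}{\sqrt L}+e^{-21L}\Big).
$$

The exponent $21$ matters only because it exceeds $2\pi^2$. We sketch the argument here and give the full proof in Appendix A.1.

*Proof sketch.* We construct a random vector that has the same conditional mean given $U$ as $V$, but a much smaller variance.

Resampling one summand moves $T$ by some vector $d$. The derivative of the Gaussian density along $d$ equals a finite difference with step $d$, plus a remainder involving the wrapped normal score. The finite difference nearly cancels that summand's contribution to $V$. Using this identity twice gives
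$$
\mathbb E[V\mid U]=\mathbb E[Z_0+Z_1+Z_2\mid U].\tag{6}
$$
Given the noise, $Z_j$ is a degenerate statistic of order $j$ in the summands, so the three terms are orthogonal. For unit vectors $b$ we show
$$
\begin{aligned}
\mathbb E(b^\top Z_0)^2&\le\mathcal J(L)/\ell,\\
\mathbb E(b^\top Z_1)^2&\le Ce^{-21L},\\
\mathbb E(b^\top Z_2)^2&\le\tfrac{\ell}{2}\{1+C(\ell+L^{-1/2})\}.
\end{aligned}\tag{7}
$$
Jensen's inequality then gives the theorem.

**Corollary 4.2 (Exact asymptotics and threshold).** The following statements hold uniformly in $p$.

1. If $\alpha\to0$ and $\alpha\ge\ell/(4\pi^2)$, then
$$
\Lambda_p(\alpha,\ell)=(1+o(1))\Big\{\frac{\mathcal J(\alpha/\ell)}{\ell}+\frac\ell2\Big\}.
$$
2. If $\alpha<\ell/(4\pi^2)$, then $2/(e\alpha)\le\Lambda_p(\alpha,\ell)\le1+1/\alpha$.
3. If $\ell\to0$ and $4\pi^2\alpha/\ell-\log(1/\ell)\to\lambda\in[-\infty,\infty]$, then $\Lambda_p(\alpha,\ell)\to8\pi^2e^{-\lambda}$.

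*Proof.* In the first statement $\ell\to0$, and we compare (5) with Theorem 4.1. Along sequences with $L$ bounded, $\mathcal J(L)/\ell\to\infty$ while the remainder is bounded. Along sequences with $L\to\infty$, the remainder is $o(\ell+e^{-2\pi^2L})$, whereas
$$
\mathcal J(L)/\ell+\ell/2\ge\sqrt{2\mathcal J(L)}\ge4\pi e^{-2\pi^2L}.
$$

For the second statement, use (5) with $4\pi^2\alpha$ in place of $\ell$, and note that $M_\alpha\preceq\operatorname{Cov}(V)=(1+1/\alpha)I_p$. The third follows from (5), Theorem 4.1 and Lemma B.1. ∎

Restricting attention to smooth prediction functions still does not allow $\alpha$ to be arbitrarily small.

**Proposition 4.3 (Lipschitz prediction functions).** Under Assumption 1, let $\ell/(4\pi^2)\le\alpha\le1$. If $h$ is 1-Lipschitz, then
$$
|\operatorname{Leak}_\alpha(g)|\le Cp\,(\sqrt\ell+e^{-10L}).
$$
Conversely, in Example 1 there is a bounded 1-Lipschitz $h$ such that, for every $\alpha>0$,
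$$
\mathbb E\,\mathrm{CV}_\alpha(g)-\mathrm{PE}(g)\ \ge\ \operatorname{Leak}_\alpha(g)=p\,e^{-2\pi^2L}.
$$

The proof is in Appendix A.2. In the second statement, sending $\alpha\to0$ at any fixed sample size leaves a bias of $p$.

**Remark 1 (Poisson responses).** The upper bounds in Theorem 4.1 and Proposition 4.3 hold for Poisson responses, with $\ell$ as in (2). To see this, replace each response by a sum of $N$ rare Bernoulli variables with the same total variance. This preserves $H$ and $\ell$, and $T$ converges weakly with bounded fourth moments as $N\to\infty$. Theorem 4.1 is equivalent to a bound on $(\mathbb E[f(U)b^\top V])^2/\mathbb Ef(U)^2$ over bounded continuous $f$. Both this bound and the Lipschitz bound pass to the limit.

**Remark 2 (Correcting the test fold).** The term $Z_0$ depends only on the noise. For binary responses with variances $v_i$, and with $a_i=H^{-1/2}x_i$, it is
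$$
Z_0=-\sum_i v_i\,a_i\,\rho_{\alpha/\|a_i\|^2}\big(a_i^\top G/\|a_i\|^2\big).
$$
If the $v_i$ are known, one can test on $V-Z_0$ in place of $V$. By (6) and (7), every normalized prediction function then has leakage at most $Cp(\sqrt\ell+e^{-10L})$.

### 4.2 Variance with antithetic randomization

Fix a reference parameter $\theta_0$. We compare the cross-validated excess loss with the realized excess error of the $K$ fits:
$$
\mathcal E=\{\mathrm{CV}_\alpha(g)-\mathcal L(\theta_0,S)\}-\frac1K\sum_{k=1}^K\big\{\operatorname{Err}(g(S^{(k)}_{\rm train}))-\operatorname{Err}(\theta_0)\big\}.
$$
The terms involving $\theta_0$ cancel when two prediction functions are compared.

**Theorem 4.4 (Mean squared error).** Under Assumption 1, suppose that $\|H^{1/2}(g-\theta_0)\|\le r$ everywhere. Let $0<\alpha'<\alpha\le1$ and $\Delta=\operatorname{tr}M_{\alpha'}$. Then
$$
\mathbb E\,\mathcal E^2\le r^2\Big\{2\Delta+\frac2{\alpha'}+\frac1{\alpha-\alpha'}\Big\}.
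$$
If $h$ is also 1-Lipschitz, then
$$
\mathbb E\,\mathcal E^2\le18p+r^2\Big\{4+2\Delta+4\sqrt{\Delta/(\alpha-\alpha')}\Big\}.
$$

The proof is in Appendix A.3. Suppose that $r^2=O(p)$ and $\ell\to0$. With Theorem 4.1, the first bound gives $\mathbb E\,\mathcal E^2=o(p^2)$ without any smoothness, provided that $p\alpha\to\infty$ and $\alpha\ge(1+\varepsilon)\alpha_*$ for some fixed $\varepsilon>0$.

For Lipschitz functions, the zero-sum constraint removes the term of order $1/\alpha$. Taking $\alpha'=\alpha/2$ in the second bound gives $\mathbb E\,\mathcal E^2=O(p^2\ell+p^{3/2})$, uniformly over $4\alpha_*\le\alpha\le1$.

## 5 Concluding remarks

Antithetic randomization removes the variance cost of a small $\alpha$, but discrete data impose a lower limit through the bias. That limit is $\ell\log(1/\ell)/(4\pi^2)$. Since leakage depends only on the marginal law of each fold, no choice of dependence among the Gaussian vectors changes it.

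Three questions remain open.

1. The threshold is a worst case over designs with a given $\ell$. A particular design with continuous covariates may tolerate much less noise.
2. We take $H$ as known. An estimate of $H$ makes the law of the noise depend on the data, which is a further possible source of leakage.
3. The leading constants are sharp, but the constant $C$ from our proof is large. A small explicit value would give numerical guarantees at moderate $\ell$.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

Set $\alpha_1=\alpha/3$ and $\alpha_2=2\alpha/3$, and let $a$ stand for any of $\alpha_1,\alpha_2,\alpha$. Write $\gamma_a$ for the $\mathcal N(0,aI_p)$ density. For a scalar- or vector-valued function $f$ on $\mathbb R^p$, put
$$
\tau_cf=f(\cdot-c),\qquad \|f\|_a^2=\int\|f(w)\|^2/\gamma_a(w)\,dw .
$$
Also write $\partial_d=d^\top\nabla$. Since $L\ge1/(4\pi^2)$, we have $\ell/a\le C$.

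**Step 1: Identities along a direction.** Fix $d$ with $0<\|d\|^2\le\ell$. Let $s=a/\|d\|^2\ge L/3$ and $z(w)=d^\top w/\|d\|^2$. The *lift* of a function $f$ on $\mathbb R$ is
$$
w\mapsto(f/\varphi_s)(z(w))\,\gamma_a(w).
$$
The density $\gamma_a(w)$ is $\varphi_s(z(w))$ times a function of the component of $w$ orthogonal to $d$. Lifting therefore turns a shift by $t$ into $\tau_{td}$, turns differentiation into $\partial_d$, and respects Gaussian convolution.

Let $\psi^{a,d},\delta^{a,d},e^{a,d}$ be the lifts of the functions in Lemma B.2, and let $\rho^{a,d}(w)=\rho_s(z(w))$. For $d=0$, set $\psi^{a,0}=\gamma_a$ and set the other three functions to zero. The lemma gives
$$
-\partial_d\gamma_a=(\tau_d-1)\psi^{a,d}+\rho^{a,d}\gamma_a,\tag{8}
$$
$$
\gamma_\alpha=\int_0^1\tau_{td}\psi^{\alpha,d}\,dt+\delta^{\alpha,d},\qquad \psi^{\alpha,d}=\psi^{\alpha_1,d}*\gamma_{\alpha_2}+e^{\alpha,d}.\tag{9}
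$$

If $f$ is the lift of $\varphi_{3s/2}$, a Gaussian integral gives $\|\tau_cf\|_a^2\le(2/\sqrt3)e^{2\|c\|^2/a}$. Also $\|\tau_c\gamma_a-\gamma_a\|_a^2=e^{\|c\|^2/a}-1$. For $\|c\|^2\le\ell$, the bounds of Lemma B.2 thus yield
$$
\|\tau_c\psi^{a,d}-\gamma_a\|_a\le CL^{-1/2},\qquad \|\tau_c\delta^{\alpha,d}\|_\alpha+\|\tau_ce^{\alpha,d}\|_\alpha\le Ce^{-21L/2}.\tag{10}
$$

**Step 2: Resampling one summand.** Let $\xi$ be one summand, with independent copies $\xi',\xi''$. Put $D=\xi-\xi'$ and $\Sigma=\operatorname{Cov}(\xi)=\frac12\mathbb E[DD^\top]$. Let $G_a\sim\gamma_a$ be independent of these variables.

For a random vector $F$, let $[F]$ be the function satisfying $\mathbb E[f(\xi+G_a)F]=\int f\,[F]$ for all bounded $f$. Write $F\simeq F'$ if $[F]=[F']$. This means that $F$ and $F'$ have the same conditional mean given $\xi+G_a$.

Given a family of functions $\kappa_{x,x'}$ indexed by pairs of points in the support of $\xi$, define
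$$
F_\kappa(x,w)=\mathbb E\Big[(x-\xi')\,\frac{\kappa_{x,\xi'}(w)+\kappa_{\xi',x}(w)}{2\gamma_a(w)}\Big].
$$
If $\kappa$ takes values in row vectors, then $F_\kappa$ is a matrix. Interchanging $\xi$ and $\xi'$ gives
$$
\mathbb EF_\kappa(\xi,w)=0,\qquad [F_\kappa(\xi,G_a)]=\tfrac12\mathbb E\big[D\,(\tau_\xi-\tau_{\xi'})\kappa_{\xi,\xi'}\big].\tag{11}
$$
Jensen's inequality gives
$$
\mathbb E\|b^\top F_\kappa(\xi,G_a)\|^2\le2\,b^\top\Sigma b\ \sup_{x,x'}\|\kappa_{x,x'}\|_a^2.\tag{12}
$$
We will use two special cases. If $\kappa_{x,x'}=\gamma_a$, then $F_\kappa=x$. If $\kappa_{x,x'}=\frac12(x+x')^\top\gamma_a$, then $F_\kappa=\frac12(xx^\top-\Sigma)$.

**Step 3: A first-order identity.** Define
$$
\kappa^a_{x,x'}=\mathbb E\,\tau_{\xi''-x'}\psi^{a,x-x'},\qquad W^a=F_{\kappa^a},\qquad P^a(w)=\tfrac12\mathbb E[D\,\rho^{a,D}(w)].
$$
Since $w\gamma_a(w)/a=-\nabla\gamma_a(w)$, we have
$$
[\Sigma G_a/a]=\tfrac12\mathbb E\big[D\,\tau_{\xi''}(-\partial_D\gamma_a)\big].
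$$
Insert (8) and use $\tau_{\xi''}(\tau_D-1)=(\tau_\xi-\tau_{\xi'})\tau_{\xi''-\xi'}$. By (11),
$$
\Sigma G_a/a\simeq W^a(\xi,G_a)+P^a(G_a).\tag{13}
$$
By (10), $\|\kappa^a_{x,x'}-\gamma_a\|_a\le CL^{-1/2}$. Applying (12) to this difference, and then the triangle inequality, gives
$$
\mathbb E\big(b^\top W^a(\xi,G_a)\big)^2\le(1+CL^{-1/2})\,b^\top\Sigma b.\tag{14}
$$

**Step 4: A second-order identity.** Write $G=G_{\alpha_1}+G_{\alpha_2}$, where the two terms are independent. By (13),
$$
\xi-\Sigma G/\alpha\simeq F_{\gamma_\alpha-\kappa^\alpha}(\xi,G)-P^\alpha(G).
$$
Fix $x,x'$, and let $t,u$ be independent uniform variables on $[0,1]$, independent of $\xi''$. Put
$$
d=x-x',\qquad c=\xi''-x',\qquad y=td-c=tx+(1-t)x'-\xi''.
$$
By convexity, $c$, $y$ and $c+uy$ have norm at most $\sqrt\ell$. Also $\mathbb Ey=(x+x')/2$.

The first identity in (9) gives
$$
\gamma_\alpha-\kappa^\alpha_{x,x'}=\mathbb E[(\tau_{td}-\tau_c)\psi^{\alpha,d}]+\delta^{\alpha,d}.
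$$
Substitute the second identity in (9), and use $(\tau_{td}-\tau_c)f=-\int_0^1\tau_{c+uy}\partial_yf\,du$ on the convolution term. This yields
$$
\gamma_\alpha-\kappa^\alpha_{x,x'}=\epsilon_{x,x'}+\sum_{k=1}^p(\eta_{x,x'})_k*(-\partial_k\gamma_{\alpha_2}),
$$
where $\partial_k$ is the $k$th partial derivative and
$$
\epsilon_{x,x'}=\mathbb E[(\tau_{td}-\tau_c)e^{\alpha,d}]+\delta^{\alpha,d},\qquad \eta_{x,x'}=\mathbb E[y^\top\tau_{c+uy}\psi^{\alpha_1,d}].
$$

Let $R=F_\epsilon$ at level $\alpha$, and let $B=F_\eta$ at level $\alpha_1$. The right side of the second identity in (11) commutes with convolution, and $-\nabla\gamma_{\alpha_2}(w)=w\gamma_{\alpha_2}(w)/\alpha_2$. Hence, given $\xi+G$,
$$
\xi-\Sigma G/\alpha\simeq-P^\alpha(G)+R(\xi,G)+B(\xi,G_{\alpha_1})\,G_{\alpha_2}/\alpha_2.\tag{15}
$$

By (10),
$$
\|\epsilon_{x,x'}\|_\alpha\le Ce^{-21L/2},\qquad \big\|\eta_{x,x'}-\tfrac12(x+x')^\top\gamma_{\alpha_1}\big\|_{\alpha_1}\le C\sqrt{\ell/L}.
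$$
Since $\xi$ is centered, $\|\xi\|^2\le\ell$. Consequently
$$
\mathbb E\big\|\tfrac12(\xi\xi^\top-\Sigma)b\big\|^2\le\tfrac14\mathbb E\big[\|\xi\|^2(b^\top\xi)^2\big]\le\tfrac\ell4\,b^\top\Sigma b.
$$
Now (12) and the second special case in Step 2 give
$$
\mathbb E(b^\top R)^2\le Ce^{-21L}\,b^\top\Sigma b,\qquad \mathbb E\|b^\top B\|^2\le\frac\ell4(1+CL^{-1/2})\,b^\top\Sigma b.\tag{16}
$$

**Step 5: Summation.** Attach the index $i$ to the objects built from $\xi_i$, and abbreviate
$$
R_i=R_i(\xi_i,G),\qquad B_i=B_i(\xi_i,G_{\alpha_1}),\qquad W_j=W_j^{\alpha_2}(\xi_j,G_{\alpha_2}).
$$
We have $V=\sum_i(\xi_i-\Sigma_iG/\alpha)$. Each instance of (15) remains valid given $U$, because the other summands are independent of the variables involved.

Since $\Sigma_i\preceq(\ell/2)I_p$, we may set $\tilde B_i=B_i(I_p-\Sigma_i)^{-1}$. Then
$$
B_iG_{\alpha_2}/\alpha_2=\sum_{j\ne i}\tilde B_i\,\Sigma_jG_{\alpha_2}/\alpha_2.
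$$
In the $j$th term, condition on $G_{\alpha_1}$ and on all summands other than $\xi_j$. This fixes $\tilde B_i$, so (13) applies at level $\alpha_2$. We obtain (6) with
$$
Z_0=-\sum_iP_i^\alpha(G),\qquad Z_1=\sum_i\Big\{R_i+\tilde B_i\sum_{j\ne i}P_j^{\alpha_2}(G_{\alpha_2})\Big\},\qquad Z_2=\sum_{i\ne j}\tilde B_iW_j.
$$

Now condition on $(G_{\alpha_1},G_{\alpha_2})$. Then $Z_0$ is constant. By (11), the $i$th term of $Z_1$ is a centered function of $\xi_i$, and $\tilde B_iW_j$ is centered in each of $\xi_i$ and $\xi_j$ separately. Terms involving different sets of summands are therefore orthogonal. It remains to prove (7). Let $\|b\|=1$.

*The term $Z_0$.* Let $J\subseteq\{1,\dots,n\}$. Apply Lemma B.3 with $\nu=\frac12\sum_{j\in J}\operatorname{Law}(D_j)$, restricted to $d\ne0$, and with $f_d=(b^\top d)\rho^{a,d}(G_a)$. These functions are centered because $\rho_s$ is odd. Since $\mathbb E\rho^{a,d}(G_a)^2=\mathcal J(a/\|d\|^2)$, we get
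$$
\mathbb E\Big(\sum_{j\in J}b^\top P_j^a(G_a)\Big)^2\le\frac1a\sup_{s\ge a/\ell}s\mathcal J(s).\tag{17}
$$
For $a=\alpha$, the right side equals $\mathcal J(L)/\ell$ by Lemma B.1.

*The term $Z_1$.* For $a=\alpha_2$, the right side of (17) is at most $C\ell^{-1}e^{-21L}$, by Lemma B.1 and because $8\pi^2/3>21$. Moreover, (16) gives
$$
\sum_i\mathbb E\|b^\top\tilde B_i\|^2\le\frac\ell4(1+CL^{-1/2})(1-\ell/2)^{-2}.\tag{18}
$$
Each $\tilde B_i$ is independent of $G_{\alpha_2}$. Orthogonality and (16)–(18) therefore give $\mathbb E(b^\top Z_1)^2\le Ce^{-21L}$.

*The term $Z_2$.* Put $\zeta_{ij}=b^\top\tilde B_iW_j$. For $i\neq j$, the factors $\tilde B_i$ and $W_j$ are independent. Orthogonality and (14) give
$$
\mathbb E(b^\top Z_2)^2=\sum_{i<j}\mathbb E(\zeta_{ij}+\zeta_{ji})^2\le2\sum_{i\ne j}\mathbb E\zeta_{ij}^2\le2(1+CL^{-1/2})\sum_i\mathbb E\|b^\top\tilde B_i\|^2.
$$
With (18), this proves (7).

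Finally, (6), Jensen's inequality and orthogonality give $b^\top M_\alpha b\le\sum_{j=0}^2\mathbb E(b^\top Z_j)^2$. ∎

### A.2 Proof of Proposition 4.3

All three terms in (6) are centered, and $Z_0$ is independent of $T$. Hence
$$
\mathbb E[h(U)^\top V]=\mathbb E[(h(U)-h(T))^\top Z_0]+\mathbb E[(h(U)-h(0))^\top(Z_1+Z_2)].
$$
We have $\mathbb E\|h(U)-h(T)\|^2\le\alpha p$ and $\mathbb E\|h(U)-h(0)\|^2\le2p$. By (7) and the Cauchy–Schwarz inequality,
$$
|\operatorname{Leak}_\alpha(g)|\le p\sqrt{L\mathcal J(L)}+Cp\sqrt{\ell+e^{-21L}},
$$
which gives the upper bound.

For the converse, let $\theta_0$ be the true parameter in Example 1, and let $u_0$ be a possible value of $T$. With the sine applied coordinatewise, take
$$
h(u)=H^{1/2}\theta_0+\frac{\sqrt\ell}{2\pi}\sin\frac{2\pi(u-u_0)}{\sqrt\ell}.
$$
By periodicity, $h(U)$ depends only on $G$. Gaussian integration by parts in (1) gives
$$
\operatorname{Leak}_\alpha(g)=p\,\mathbb E\cos(2\pi Z)=pe^{-2\pi^2L},\qquad Z\sim\mathcal N(0,L).
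$$
Finally, $g(S)=\theta_0$ minimizes $\operatorname{Err}$, so the other part of the bias is nonnegative. ∎

### A.3 Proof of Theorem 4.4

Replace $h$ by $h-H^{1/2}\theta_0$, so that $\|h\|\le r$. Let $G^{(k)},U^{(k)},V^{(k)}$ be the standardized variables of fold $k$. The $V^{(k)}$ average to $T$, so
$$
\mathcal E=-\frac1K\sum_kh(U^{(k)})^\top V^{(k)}.
$$

Let $(G_t)$ be a standard Brownian motion independent of $T$. Put $U_t=T+G_t$ and $V_t=T-G_t/t$. We use the standard identity for Fisher information along the heat flow (see Villani, 2000):
$$
\frac{d}{dt}\operatorname{tr}I(U_t)=-\mathbb E\|\nabla^2\log q_t(U_t)\|_F^2.
$$
By Proposition 3.1 and (3), it is equivalent to $\frac d{dt}\operatorname{tr}M_t=-\mathbb E\|\nabla m_t(U_t)\|_F^2$. We can therefore choose $t\in(\alpha',\alpha)$ with
$$
\mathbb E\|m_t(U_t)\|^2\le\Delta,\qquad \mathbb E\|\nabla m_t(U_t)\|_F\le\sqrt{\Delta/(\alpha-\alpha')}.\tag{19}
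$$
Note that $V_\alpha=\mathbb E[V_t\mid T,G_\alpha]$, and that $U_\alpha$ and $V_t$ are independent given $U_t$.

*The first bound.* Differentiating the posterior mean gives $\nabla\mathbb E[T\mid U_t=u]=\operatorname{Cov}(T\mid U_t=u)/t$. Since $V_t=\{(1+t)T-U_t\}/t$, it follows that
$$
\mathbb E[V_tV_t^\top\mid U_t]=m_tm_t^\top+(1+t)(I_p/t+\nabla m_t).
$$
Two applications of Jensen's inequality, followed by (19), give
$$
\mathbb E\,\mathcal E^2\le\mathbb E(h(U_\alpha)^\top V_\alpha)^2\le\mathbb E(h(U_\alpha)^\top V_t)^2\le r^2\Big\{\Delta+\frac2{\alpha'}+2\sqrt{\frac{\Delta}{\alpha-\alpha'}}\Big\}.
$$
The last term in braces is at most $\Delta+1/(\alpha-\alpha')$.

*The second bound.* By the zero-sum constraint, $\mathcal E=-K^{-1}\sum_kF(G^{(k)})$, where
$$
F(w)=h(T+w)^\top T-\{h(T+w)-h(T)\}^\top w/\alpha.
$$
It suffices to bound $\mathbb EF(G_\alpha)^2$. Since $\|\nabla F(w)\|\le\|T\|+2\|w\|/\alpha$, the Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(F(G_\alpha)\mid T)\le10p$.

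Let $\bar h=h*\gamma_{\alpha-t}$ and $\chi=\bar h^\top\nabla\log q_t+\operatorname{div}\bar h$. Gaussian integration by parts and (3) give
$$
\mathbb E[F(G_\alpha)\mid T]=\mathbb E[\bar h(U_t)^\top V_t\mid T]=\mathbb E\big[\bar h(U_t)^\top m_t(U_t)-(1+t)\chi(U_t)\mid T\big].
$$
The function $\bar h$ is bounded and smooth, with bounded derivatives. Two integrations by parts against $q_t$ give the second-order Stein identity (compare Bellec and Zhang, 2021):
$$
\mathbb E\chi^2=\mathbb E\operatorname{tr}\{(\nabla\bar h)^2\}-\mathbb E[\bar h^\top(\nabla^2\log q_t)\bar h]\le p+\frac{r^2}{1+t}\big(1+\mathbb E\|\nabla m_t\|_F\big).
$$
Here all functions are evaluated at $U_t$, and the inequality uses (3). By (19),
$$
\mathbb E\big(\mathbb E[F(G_\alpha)\mid T]\big)^2\le2r^2\Delta+8p+4r^2\Big\{1+\sqrt{\Delta/(\alpha-\alpha')}\Big\}.
$$
Adding the conditional variance completes the proof. ∎

## B Technical lemmas

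Put $s_0=1/(4\pi^2)$. By (4) and the positivity of $\Theta_s$,
$$
\sup_z|\Theta_s(z)-1|+\sup_z|\rho_s(z)|\le Ce^{-2\pi^2s}\qquad\text{for }s\ge s_0/5.\tag{20}
$$

**Lemma B.1.** The function $e^{4\pi^2s}\mathcal J(s)$ is nonincreasing on $(0,\infty)$ and tends to $8\pi^2$. In particular, $s\mathcal J(s)$ is nonincreasing on $[s_0,\infty)$.

*Proof.* We follow the argument of Émery and Yukich (1987). Let $f=\sqrt{\Theta_s}$, so that $\mathcal J(s)=4\int_0^1f'^2$. The heat equation and periodic integration by parts give
$$
-\mathcal J'(s)=\int_0^1\Theta_s\{(\log\Theta_s)''\}^2=4\int_0^1\Big(f''-\frac{f'^2}f\Big)^2=4\int_0^1f''^2+\frac43\int_0^1\frac{f'^4}{f^2}.
$$
By Wirtinger's inequality, the right side is at least $4\pi^2\mathcal J(s)$. The limit follows from (4). The last claim holds because $se^{-4\pi^2s}$ decreases on $[s_0,\infty)$. ∎

**Lemma B.2.** For $s\ge s_0/3$ there is a continuous function $\psi_s$ such that
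$$
-\varphi_s'(z)=\psi_s(z-1)-\psi_s(z)+\rho_s(z)\varphi_s(z),\qquad |\psi_s-\varphi_s|\le Cs^{-1/2}\varphi_{3s/2}.
$$
For $s\ge s_0$, the functions
$$
\delta_s=\varphi_s-\int_0^1\psi_s(\cdot-t)\,dt,\qquad e_s=\psi_s-\psi_{s/3}*\varphi_{2s/3}
$$
satisfy $|\delta_s|+|e_s|\le Ce^{-21s/2}\varphi_{3s/2}$.

*Proof.* We begin with a telescoping bound. If $f$ vanishes at $\pm\infty$, then
$$
|f(z-1)-f(z)|\le\varepsilon\,\varphi_{3s/2}(z)\ \text{ for all }z\quad\Longrightarrow\quad|f|\le C\varepsilon\sqrt s\,\varphi_{3s/2}.\tag{21}
$$
To see this, sum the differences to the right of $z$ when $z\ge0$, and to the left when $z<0$. Then use $\varphi_{3s/2}(|z|+j)\le e^{-j^2/(3s)}\varphi_{3s/2}(z)$ for $j\ge0$.

*Construction of $\psi_s$.* Let $k=-\varphi_s'-\rho_s\varphi_s$. Its periodization is $-\Theta_s'-\rho_s\Theta_s=0$. Thus
$$
\psi_s(z):=\sum_{j\ge1}k(z+j)=-\sum_{j\le0}k(z+j)
$$
vanishes at both ends and satisfies $\psi_s(z-1)-\psi_s(z)=k(z)$. For $f=\psi_s-\varphi_s$, Taylor's formula and (20) give
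$$
|f(z-1)-f(z)|\le\tfrac12\sup_{0\le t\le1}|\varphi_s''(z-t)|+|\rho_s(z)|\varphi_s(z)\le Cs^{-1}\varphi_{3s/2}(z).
$$
The first bound now follows from (21).

*The function $\delta_s$.* It vanishes at both ends and has derivative $\varphi_s'+k=-\rho_s\varphi_s$. Therefore
$$
|\delta_s(z)|\le Ce^{-2\pi^2s}\int_{|z|}^\infty\varphi_s\le C\sqrt s\,e^{-2\pi^2s}\varphi_s(z).
$$

*The function $e_s$.* The difference equations at levels $s$ and $s/3$ give
$$
e_s(z-1)-e_s(z)=\big\{(\rho_{s/3}\varphi_{s/3})*\varphi_{2s/3}\big\}(z)-\rho_s(z)\varphi_s(z).
$$
The convolution equals $\varphi_s(z)\,\mathbb E\rho_{s/3}(Z)$, where $Z\sim\mathcal N(z/3,2s/9)$. Since $\int_0^1\rho_{s/3}=0$, (20) yields
$$
|\mathbb E\rho_{s/3}(Z)|=\Big|\int_0^1\rho_{s/3}(y)\{\Theta_{2s/9}(y-z/3)-1\}\,dy\Big|\le Ce^{-10\pi^2s/9}.
$$
Apply (21), and note that $10\pi^2/9>21/2$. ∎

The last lemma is a variance form of the geometric Brascamp–Lieb inequality; see Carlen and Cordero-Erausquin (2009) for that family of inequalities. We include a direct proof.

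**Lemma B.3.** Let $\nu$ be a finite measure on $\mathbb R^p\setminus\{0\}$ with $\int dd^\top\,\nu(\mathrm dd)\preceq I_p$, and let $G_a\sim\mathcal N(0,aI_p)$. Let $(f_d)$ be a jointly measurable, uniformly bounded family in which $f_d$ is a centered function of $d^\top G_a$. Then
$$
\mathbb E\Big(\int f_d\,\nu(\mathrm dd)\Big)^2\le\int\frac{\mathbb Ef_d^2}{\|d\|^2}\,\nu(\mathrm dd).
$$

*Proof.* Put $\hat d=d/\|d\|$. Expand $f_d$ in the orthonormal Hermite polynomials of $\hat d^\top G_a/\sqrt a$, with coefficients $c_k(d)$ for $k\ge1$. The left side equals
$$
\sum_{k\ge1}\Big\|\int c_k(d)\,\hat d^{\otimes k}\,\nu(\mathrm dd)\Big\|_F^2.
$$
View a tensor $Q$ of order $k$ as a $p^{k-1}\times p$ matrix. Then
$$
\int\|d\|^2\langle Q,\hat d^{\otimes k}\rangle^2\,\nu(\mathrm dd)\le\int\|Qd\|^2\,\nu(\mathrm dd)\le\|Q\|_F^2.
$$
By duality and the Cauchy–Schwarz inequality, the $k$th term of the sum is at most $\int c_k(d)^2\|d\|^{-2}\,\nu(\mathrm dd)$. Summing over $k$ proves the lemma. ∎
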